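# How sparse random excitatory-inhibitory networks respond to weak stimuli near criticality

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the near-critical response of the stochastic excitatory-inhibitory excitable network on undirected Erdős–Rényi and Chung–Lu graphs of bounded mean degree, without a mean-field assumption. Nodes have $n\ge3$ states, all links have strength $S$, and the excitatory layer has mean excess degree $\kappa>1$. The network size tends to infinity first; then the stimulus $\eta$ tends to $0$ and $\kappa S$ to $1$. If the degrees have a finite third moment, the activity is asymptotic to the root of an explicit quadratic equation, from every initial state and at all large times. This proves the square-root law at criticality, with an amplitude that differs from the mean-field one because waves collide head-on. For degree exponents $3<\tau\le4$ the Stevens exponent is $1/(\tau-2)$. Both results hold after any set of links between the two layers is cut. The first gives an exact inhibitory factor, and hence the gain in dynamic range from any cut in the limit of a small detection threshold.

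## I. Introduction

Networks of excitable elements describe sensory systems, cortical tissue and the spread of disease. A basic question is how their mean activity $F$ depends on the strength $\eta$ of an external stimulus. The weaker the stimuli that produce a visible response, the larger the dynamic range.

Kinouchi and Copelli [1] argued that a random excitable network has its largest dynamic range at the critical point, where the response obeys Stevens's power law with exponent $1/2$. Larremore, Shew and Restrepo [2] extended the analysis to heterogeneous topologies. Pei *et al.* [3] added inhibitory nodes. For an Erdős–Rényi (ER) network with excitatory fraction $f_e$ and $n$ states per node, they obtained the critical response

$$F\approx\sqrt{\frac{\eta}{1/f_e+n-3/2}}. \tag{1}$$

They also assigned an inhibitory factor to each excitatory node, and proposed to enhance the dynamic range by disconnecting nodes with large factors from the inhibitory layer. Later work [4,5] argued, with support from simulations, that in the presence of a refractory state the critical point is set by the non-backtracking matrix of the excitatory layer.

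These analyses treat the inputs of a node as independent. On a sparse undirected network they are not: waves travelling in opposite directions destroy each other, as is well known on lattices [6]. This effect has order $F^2$, the order that determines the critical response. For related processes, independence assumptions can even predict a threshold that does not exist [7,8]. The model is also not monotone, so the usual comparison methods do not apply. Stimulus sensitivity has been studied rigorously in an all-to-all model [9]. To our knowledge, neither the Stevens exponent nor its amplitude has been established on a sparse undirected random network.

In this paper we establish both, for $n\ge3$, a uniform link strength, and an excitatory layer of mean excess degree $\kappa>1$. For large critical ER networks, as $\eta\to0$,

$$F\sim\sqrt{\frac{\eta}{1/f_e+n-3/2+2/(\kappa-1)}}. \tag{2}$$

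Section II defines the model and states the results, which cover a neighborhood of the critical point. Section III proves that non-backtracking walks mix every set of starting links. Section IV uses this to control the signals lost in collisions. Section V computes the loss exactly when the degrees have a finite third moment, and Section VI treats degree exponents $3<\tau\le4$. Section VII draws the consequences for the dynamic range, and Section VIII concludes.

## II. The Excitatory-Inhibitory Network Model

There are $N_e=\lfloor f_eN\rfloor$ excitatory nodes, forming the E-layer. The other nodes, a fraction $f_i=1-f_e$, are inhibitory. Nodes carry i.i.d. weights $w_i>0$ with mean $1$ and moments $\mu_a=\mathbb Ew^a$. Each pair is linked independently with probability $\min\{1,Kw_iw_j/N\}$. The case $w\equiv1$ is the ER network. We assume $\mu_{2+\gamma}<\infty$ for some $0<\gamma\le1$, and put

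$$c=f_eK,\qquad \kappa=c\mu_2,\qquad \lambda=\kappa S .$$

Throughout, $\kappa>1$ and $n\ge3$ are fixed. A *cut* deletes any set of links between the two layers. It may depend on the network.

The dynamics is that of [3]. State $0$ is rest, state $1$ is excitation, and an excited node moves deterministically through $2,\dots,n-1,0$. An *arc* $j\to i$ is an ordered pair of neighbors. At each time every arc is open with probability $S$, and every node is stimulated with probability $\eta$, all independently. Excited nodes transmit along their open arcs. A resting node becomes excited in the next step if it is stimulated or receives an excitatory transmission, provided it receives no inhibitory one. Let $p^t$ be the fraction of excitatory nodes that are excited at time $t$. The response $F$ is its time average.

For a function $f$ on the arcs of the E-layer, let $\langle f\rangle$ be its average, let $\bar f(j\to i)=f(i\to j)$, and set

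$$Tf(i\to k)=\frac1\kappa\sum_{j\ne k}f(j\to i),\qquad Z_d=T^d1 .$$

Note that $\langle\bar g\,Tf\rangle=\langle\overline{Tg}\,f\rangle$. Put $W=Z_R$, where $R=R_N\to\infty$ slowly, as specified in Section III. This is a form of non-backtracking centrality [10].

For an excitatory node $i$ let $H_i=\sum_h\sum_k\sum_lW(l\to k)$. Here $h$ runs over the inhibitory neighbors of $i$, $k\ne i$ over the excitatory neighbors of $h$, and $l$ over the excitatory neighbors of $k$, all after the cut. Our *inhibitory factor* and its mean are

$$\delta_i=\min\Big\{R,\ \frac{H_i}{\kappa c^3}\sum_jW(j\to i)W(i\to j)\Big\},\qquad \delta=\frac1{N_e}\sum_i\delta_i . \tag{3}$$

**Theorem 1.** *Suppose $n\ge3$, $\kappa>1$ and $\mu_3<\infty$. Let $F_*$ be the positive root of*

$$\eta+\mu_2(\lambda-1)F_*=bF_*^2,\qquad b=\mu_3\Big(n-\frac12+\frac2{\kappa-1}\Big)+\delta . \tag{4}$$

*For every $\epsilon>0$ there is $\epsilon_0>0$ with the following property. Fix $|\lambda-1|\le\epsilon_0$ and $0<\eta\le\epsilon_0$. For any cuts, any initial states and any times $t_N\to\infty$,*

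$$(1-\epsilon)F_*\le p^{t_N}\le(1+\epsilon)F_*$$

*with probability tending to one as $N\to\infty$. Without a cut, $\delta\to\mu_3f_i/f_e$ in probability.*

**Theorem 2.** *Suppose $n\ge3$, $\kappa>1$, and $\mathbb P(w>z)\asymp z^{1-\tau}$ for large $z$, where $3<\tau\le4$. Let $F_*$ be the positive root of*

$$\eta+(\lambda-1)F_*=F_*^{\tau-2}.$$

*With the quantifiers of Theorem 1, $F_*^{1+\epsilon}\le p^{t_N}\le F_*^{1-\epsilon}$ with probability tending to one.*

Initial states may depend on the network, and $t_N$ may grow arbitrarily fast. The bounds therefore apply to $F$ whether the long-time limit is taken before or after $N\to\infty$. Equation (2) is the uncut case $w\equiv1$, $\lambda=1$ of Theorem 1.

## III. Non-Backtracking Walks

We use the standard local convergence of these graphs [11,12]. The empirical distribution of fixed-radius neighborhoods of arcs $j\to i$ of the E-layer converges in probability. The limit consists of two independent Galton–Watson trees rooted at $j$ and $i$. Each node has an independent size-biased weight $w^*$, a Poisson$(cw^*)$ number of excitatory children, and a Poisson$(f_iKw^*)$ number of inhibitory children.

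On this tree $Z_d$ is the normalized size of generation $d$ of the excitatory tree of $j$. It is a martingale of mean one, and we write $W=Z_\infty$ for its limit. Let $\|\cdot\|$ be the $L^{1+\gamma}$ norm. For independent centered variables, $\|\sum X_a\|^{1+\gamma}\le2\sum\|X_a\|^{1+\gamma}$ [13]. Applied to each generation, this gives

$$\|Z_d-W\|\le C\rho^d \tag{5}$$

for some $\rho<1$. Constants $C$ do not depend on $\lambda$, $\eta$, the cut or the initial state.

**Lemma 1.** *(a) For each $d$, $\langle Z_d\rangle\to1$ in probability. Hence $Z_d$ is asymptotically uniformly integrable.*

*(b) If a set contains a fraction at most $\epsilon$ of the arcs of the E-layer, then a fraction at most $C_d\sqrt\epsilon+o(1)$ of these arcs lie within distance $d$ of it. Distances are measured between heads, in the whole network.*

*Proof.* (a) Local convergence gives $\langle Z_d\rangle\ge1-o(1)$. Given the weights, the expected number of self-avoiding walks with $d+1$ arcs is at most $(1+o(1))c\kappa^dN_e$. Any other non-backtracking walk traces a graph with $v$ nodes, $v+x$ links for some $x\ge0$, and at most two leaves. Since $w_{\max}^2=o(N)$, the expected number of copies is $O(N^{-x}w_{\max}^{2x+2})=o(N)$. This proves (a).

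(b) By Markov's inequality on the tree, a fraction at most $C_d\sqrt\epsilon+o(1)$ of arcs have more than $\epsilon^{-1/2}$ arcs within distance $2d$. Each member of the set is within distance $d$ of at most $\epsilon^{-1/2}$ of the remaining arcs. ∎

By a diagonal argument, choose $R\to\infty$ so slowly that $\langle|TW-W|\rangle\to0$ and $\langle|W-Z_d|\rangle\to\mathbb E|W-Z_d|$ for every $d$. Then $W$ is uniformly integrable and converges, jointly with the neighborhoods, to the martingale limit.

If $\mu_3<\infty$, we also arrange that the uncut $\delta$ converges to its mean on the tree. Given $w_i$, the factors $H_i$ and $\sum_jW(j\to i)W(i\to j)$ are independent, with means $f_iKw_i\kappa^2$ and $c^2w_i^2/\kappa$. The same holds with any $Z_d$, $d\ge1$, in place of $W$. So the limit is $\mu_3f_i/f_e$. Cutting only lowers the $\delta_i$, so they are uniformly integrable under every cut.

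The next lemma holds for all sets of arcs at once, so it applies to whatever configuration the dynamics has produced. Sharp spectral estimates are known for walks of length proportional to $\log N$ [14]. We need a fixed length, and give a direct proof by subsampling, an idea familiar from estimates of cut norms [15].

**Lemma 2.** *There is $\rho<1$ such that, for each fixed $L$ and with probability tending to one, every $\{0,1\}$-valued $f$ satisfies*

$$\big\langle|T^Lf-\langle\bar Wf\rangle W|\big\rangle\le C\rho^L .$$

*Proof.* Let $P(f,g)=\langle g\,T^Lf\rangle$. This is a normalized count of non-backtracking walks with $L+1$ arcs, weighted by $f$ on the first arc and $g$ on the last. We have $P(f,1)=\langle\bar Z_Lf\rangle$, $P(1,g)=\langle gZ_L\rangle$ and $P(1,1)\to1$. By (5), it suffices to prove

$$|P(f,g)P(1,1)-P(f,1)P(1,g)|\le C\rho^L \tag{6}$$

for $\{0,1\}$-valued $f,g$ and $L\ge2$. We work inside the E-layer.

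For each network choose a worst pair $(f,g)$. Then draw two independent sets $U_1,U_2$ of marked nodes, each containing every node independently with probability $\zeta=\kappa^{-3L/4}$. The weighted number of walks from $U_1$ to $U_2$ is

$$\zeta^2c\kappa^LN_e\,[P(f,g)+o(1)].$$

This follows from Chebyshev's inequality: group the walks by one of their arcs, truncate using Lemma 1, and note that distant groups are independent.

Write $L=L_1+L_2$ with $|L_1-L_2|\le1$. Reveal the weights and all links touching the set $X$ of nodes at distance less than $L_a$ from $U_a$, for $a=1$ or $2$. Links outside $X$ remain independent. Let $\partial_a$ consist of the nodes outside $X$ joined to $U_a$ by exactly one non-backtracking walk of length $L_a$. These walks have been revealed. They assign values $f(u)$ to $u\in\partial_1$ and $g(v)$ to $v\in\partial_2$. Put

$$\Sigma(f,g)=\sum_{u\in\partial_1,\ v\in\partial_2}f(u)g(v)\,\mathbf 1\{u\text{ is linked to }v\}.$$

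Each term counts a distinct walk from $U_1$ to $U_2$. A walk is missed only if there is a nearby cycle, or a further mark within distance $L/2+2$ of its middle arc. On the tree, let $B,\bar B$ count the nodes within that distance on the two sides. Then $\|B\|\le C\kappa^{L/2}$. By Hölder's inequality, the limiting fraction of missed walks is at most

$$\mathbb E\big[Z_{L_1}\bar Z_{L_2}\min\{1,2\zeta(B+\bar B)\}\big]\le C(\zeta\kappa^{L/2})^\gamma=C\kappa^{-\gamma L/4}.$$

For any fixed assignment of $f,g$ at the marked nodes, $\Sigma$ is a sum of independent variables in $[0,2]$. Its conditional mean is

$$\frac KN\Big(\sum_{\partial_1}w_uf(u)\Big)\Big(\sum_{\partial_2}w_vg(v)\Big)+O(1).$$

By local convergence, $\sum_{\partial_a}w_u\le C\zeta\kappa^{L_a}N$, and there are at most $e^{C\zeta N}$ assignments. Bernstein's inequality and a union bound show that, with probability tending to one, all these sums are within $C(\zeta^3\kappa^L)^{1/2}N$ of their means. Dividing by $\zeta^2c\kappa^LN_e$ gives

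$$P(f,g)=\alpha(f)\beta(g)+O(\kappa^{-L/8}+\kappa^{-\gamma L/4}),$$

where $\alpha,\beta$ are bounded. The same formula holds when $f$ or $g$ is replaced by $1$. This proves (6). ∎

We use one $\rho$ for (5) and Lemma 2, fix $\lambda_0>1$ with $\lambda_0\rho<1$, and assume $1/2\le\lambda\le\lambda_0$.

## IV. Signals and Their Losses

### A. The balance equation

Give every arc an independent uniform priority at every time. A newly excited node takes as its *parent* the excitatory neighbor whose transmission had the highest priority. If there was no such transmission, the node is an *orphan*. Initially excited nodes are orphans.

A transmission is a *signal* unless it goes to the sender's parent. Since $n\ge3$, the parent is refractory at that moment, so only signals affect the dynamics. An excitatory signal $j\to i$ is *lost* unless $j$ becomes the parent of $i$ in the next step.

On arcs of the E-layer, let $Y_t$, $D_t$ and $O_t$ indicate a signal, a lost signal and an orphan at the tail. Let $\mathbb E_s$ and $\mathbb P_s$ condition on the history through the transmissions at time $s$, excluding the stimuli and priorities at that time. For $t\ge s$,

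$$\mathbb E_sY_{t+1}=\lambda T\,\mathbb E_s(Y_t-D_t)+S\,\mathbb E_sO_{t+1},\qquad \mathbb E_sO_{t+1}\le\eta . \tag{7}$$

We now pass to the limit $N\to\infty$. If either theorem fails for given $(\lambda,\eta)$, it fails with probability bounded below along a deterministic sequence of networks having the properties of Section III. By the Markov property, we may start from a deterministic state $k_N$ steps before $t_N$, where $k_N\to\infty$ as slowly as we wish. Relabel $t_N$ as time $0$.

For slowly growing $k_N$ and fixed $t$, the variables at almost all pairs of arcs depend on disjoint randomness. By uniform integrability, along a subsequence the following limits exist in probability and are constants, for $t\in\mathbb Z$ and $0\le d\le\infty$:

$$x_t=\lim p^t,\quad v_t=\lim\langle\bar WY_t\rangle,\quad \ell_t^d=\lim\langle\bar Z_dD_t\rangle,\quad \eta_t^d=\lim\langle\bar Z_dO_{t+1}\rangle .$$

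Here $Z_\infty$ means $W$. We may assume that $\langle Y_t\rangle$ converges too, and likewise $\delta$ when $\mu_3<\infty$. Conditional expectations of these averages have the same limits. With $\ell_t=\ell_t^\infty$ and $\eta_t=\eta_t^\infty$, Eq. (7) gives

$$v_{t+1}=\lambda(v_t-\ell_t)+S\eta_t,\qquad 0\le\ell_t\le v_t\le1 . \tag{8}$$

It remains to estimate $x_0$ for such trajectories. From now on, estimates of averages are understood after $N\to\infty$. The symbols $o(\cdot)$ and $\sim$ refer to $(\lambda,\eta)\to(1,0)$, uniformly in $t$ and in the trajectory.

### B. Propagation without collisions

Fix $s$. An arc is *reached* at time $r\ge s$ if it ends a non-backtracking walk with the following properties:

- The walk uses one open arc per time step.
- It starts with a signal at time $s$, or later from a node stimulated in the preceding step.
- All its tails, except possibly the last, are excitatory.

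Following parents backwards shows that every signal lies on a reached arc. On the E-layer, the conditional expected number of such walks is

$$g_r=\lambda^{r-s}T^{r-s}Y_s+S\eta\sum_{d<r-s}\lambda^dZ_d . \tag{9}$$

Define

$$\hat v_r=\lambda^{r-s}v_s+S\eta\sum_{d<r-s}\lambda^d,\qquad G=1+W+\sum_d\lambda_0^d|Z_d-W| .$$

On the finite network we keep only the finitely many terms of $G$ that are needed. On the tree, the full sum satisfies $\|G\|<\infty$ by (5). Lemma 2 gives

$$|g_r-\hat v_rW|\le\eta G+\Gamma_r,\qquad \Gamma_r\ge0,\quad\langle\Gamma_r\rangle\le C(\lambda_0\rho)^{r-s}. \tag{10}$$

**Lemma 3.** *Let $v^+=\sup_tv_t$ and $\lambda_+=\max\{1,\lambda\}$. For some $\rho_1<1$ and every $L$,*

$$\mathbb E(v^+W-1)_+\le(\lambda_+^L-1)v^++\eta L\lambda_+^L+C\rho_1^L . \tag{11}$$

*In particular $v^+=o(1)$.*

*Proof.* We have $\mathbb E_sY_{s+L}\le\min\{1,g_{s+L}\}$. Multiply by $\bar W$ and average. On the tree, $\bar W$ has mean one and is independent of $W$ and the $Z_d$. Lemma 2 and Hölder's inequality therefore give

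$$v_{s+L}\le\mathbb E\min\{1,\lambda_+^Lv^+W\}+\eta L\lambda_+^L+C(\lambda_0\rho)^{L\gamma/(1+\gamma)}.$$

Take the supremum over $s$ and use $\min\{1,z\}=z-(z-1)_+$ to obtain (11). Since $W$ is unbounded, $\mathbb E(vW-1)_+$ is positive and increasing for $v>0$. Taking $L$ large, and then $(\lambda,\eta)$ close to $(1,0)$, shows that $v^+=o(1)$. ∎

### C. Collisions are rare

Given $t$ and a small $y>0$, set

$$L=\lceil A\ln(1/y)\rceil,\qquad s=t-L-3n, \tag{12}$$

where $A$ is a large constant. Call the times in $[t-2n,t]$ *recent*. An *alarm* at a node $i$ is any one of these events:

- $i$ is stimulated at a specified time in $[s,t]$;
- a specified excitatory arc into $i$ is reached at a specified time in $[s,t]$;
- a specified inhibitory arc into $i$ is reached at a specified recent time.

The ball of radius $t-s+3$ around almost every node is a tree. **The alarms at such a node are independent under $\mathbb P_s$.** Indeed, a non-backtracking walk ending at $i$ moves towards $i$ at every step. Alarms in different branches use different arcs and nodes. Alarms in the same branch use each arc and node at different times.

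Put $G=1$ on arcs outside the E-layer. For $e=(j\to i)$ let $Q(e)=1+\sum G(e')$. The sum is over arcs $e'$ of the uncut network that lie on the side of $i$, point towards $i$, and have their head within distance $2$ of $i$. On the tree $\|Q\|<\infty$, and $G$ is independent of $(\bar G,Q)$.

**Lemma 4.** *Suppose $\hat v_r\le y$ for $t-3n\le r\le t$. Outside a set of arcs whose $\bar Z_d$-weighted fraction is at most $Cy^3$ for all $d$,*

$$\mathbb E_sD_t\le CyG\min\{1,yQ\}. \tag{13}$$

*Moreover, $\ell_t^d\le Cy^{1+\gamma}$ and $\eta-\eta_t^d\le C\eta y^\gamma$ for $0\le d\le\infty$.*

*Proof.* Discard the arcs whose balls contain a cycle. Also discard those within distance $2$ of an arc with $\Gamma_r>y$ for some $r\in[t-3n,t]$. For large $A$, the weighted bound follows from (10), Lemma 1(b) and Hölder's inequality.

Let $e=(j\to i)$ be a remaining arc. Since $S\eta\le\hat v_t\le y$, Eq. (10) bounds the probability of each recent alarm along $e$ by $CyG(e)$. It bounds the total probability of the other recent alarms at $i$ by $CyQ(e)$.

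If a signal on $e$ is lost at time $t$, then $i$ is not at rest, is inhibited, or takes another parent. Each case requires a second recent alarm at $i$. That alarm does not arrive along $e$, because the excitations of $j$ are at least $n$ steps apart. Independence gives (13), and hence

$$\ell_t^d\le Cy^{1+\gamma}\,\mathbb EG\;\mathbb E[\bar GQ^\gamma]+Cy^3\le Cy^{1+\gamma}.$$

A stimulus at $i$ creates an orphan unless another recent alarm occurs there. Thus

$$\eta-\eta^d_t\le C\eta\,\mathbb E[G\min\{1,y(G+Q)\}]+C\eta y^3\le C\eta y^\gamma. \qquad ∎$$

**Lemma 5.** *Fix $0<\gamma'<\gamma$. For $(\lambda,\eta)$ close enough to $(1,0)$, the infimum $v^-=\inf_tv_t$ satisfies*

$$S\eta/2+(\lambda-1)v^-\le\lambda(v^-)^{1+\gamma'} . \tag{14}$$

*Also $\eta_t\sim\eta$, $\eta=o(v_t)$, $v_{t+1}\sim v_t$ and $x_t\sim cv_t$. Lemma 4 applies with $y=2v_t$, and for this choice*

$$\big\langle|\mathbb E_sY_r-v_tW|\big\rangle=o(v_t)\quad(t-3n\le r\le t),\qquad \sum_{r=s}^t\langle g_r\rangle=o(1). \tag{15}$$

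*Proof.* First apply Lemma 4 with $y=(v^++\eta)^{1/2}$. This is allowed because $L\lambda_+^L=y^{o(1)}$. It gives $\eta_t\sim\eta$, and so $v_t\ge S\eta/2$ by (8).

Next we show that $v_t$ cannot fall quickly. Fix a small $\theta>0$ and put

$$z_t=\max_{k\ge0}e^{-\theta k}v_{t-k},\qquad y=z_t^{1-3\theta A}.$$

Once $\lambda\le e^\theta$ and $z_t$ is small, we have $\hat v_r\le CLe^{2\theta L}z_t\le y$. If $\theta$ is small enough, Lemma 4 yields

$$\ell_t^d\le z_t^{1+\gamma'},\qquad \eta-\eta_t^d\le\eta z_t^{\gamma'} . \tag{16}$$

If $z_t=v_t$, then (8) and (16) give $v_{t+1}\ge e^{-\theta}v_t$, and so $z_{t+1}=v_{t+1}$. If the maximum defining $z_t$ is attained at $k$, then $z_{t-k}=v_{t-k}$. Hence $z_t=v_t$ for every $t$.

Now $v_{t+1}\ge\lambda(v_t-v_t^{1+\gamma'})+S\eta/2$, and the right side is increasing for small $v_t$. Taking infima proves (14). This implies $\eta=o(v_t)$, and then $v_{t+1}\sim v_t$.

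Finally take $y=2v_t$ in (12). The interval $[s,t]$ has length $O(\ln(1/v_t))$. On it $v_q=v_t^{1+o(1)}$, and all powers of $\lambda$ that occur are $v_t^{o(1)}$. Iterating (7) gives

$$g_r-\mathbb E_sY_r=\sum_{q=s}^{r-1}(\lambda T)^{r-q-1}\big[\lambda T\,\mathbb E_sD_q+S(\eta-\mathbb E_sO_{q+1})\big]\ge0 .$$

Since $\langle T^df\rangle=\langle\bar Z_df\rangle$, Eq. (16) bounds its average by $v_t^{1+\gamma'-o(1)}=o(v_t)$. Iterating (8) shows in the same way that $\hat v_r-v_r=o(v_t)$.

Thus $\hat v_r\sim v_t$ for $t-3n\le r\le t$. So Lemma 4 applies, and (10) gives the first part of (15). In particular $\langle Y_t\rangle\sim v_t$ at every time. Therefore $\langle g_r\rangle\le v_t^{1-o(1)}$ throughout $[s,t]$, which gives the second part. Lastly, $x_{t+1}=c\langle Y_t-D_t\rangle+O(\eta)\sim cv_{t+1}$. ∎

## V. Random Networks

In this section $\mu_3<\infty$, so we take $\gamma=1$.

**Lemma 6.** *With $b$ as in (4), $\ell_t\sim(c^2b/\kappa)\,v_t^2$.*

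*Proof.* Write $v=v_t$, take $y=2v$ in (12), and choose $e=(j\to i)$ uniformly in the E-layer. The symbols $o_P$ and $O_P$ refer to this choice and to the history up to time $s$. By Lemma 1(b), estimates valid for most arcs also hold, with high probability, for all arcs within a fixed distance of $e$.

By (10) and Lemma 5, the recent alarms at nodes near $e$ have total probability $O_P(v)$. All alarms at $i$ and $j$ have total probability $o_P(1)$. Both nodes are at rest at time $s$ with high probability.

*One signal.* For an excitatory neighbor $k$ of $i$ and a recent time $r$, Eq. (15) gives

$$\mathbb P_s(\text{signal on }k\to i\text{ at }r)=vW(k\to i)+o_P(v). \tag{17}$$

A lost signal requires two independent recent alarms at its head, whether that node is excitatory or inhibitory. So losses near $e$ at times $t-2$ and $t-1$ have probability $O_P(v^2)$. Orphans have probability at most $\eta=o(v)$. Following a signal along $l\to k\to h\to i$, we find for each inhibitory neighbor $h$ of $i$

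$$\mathbb P_s(\text{signal on }h\to i\text{ at }t)=S^2v\sum_{k\ne i}\sum_lW(l\to k)+o_P(v). \tag{18}$$

*Independent branches.* Run a second process from time $s$, with the same randomness but with $i$ deleted. Let $B_r(k)$ be the event that, in this process, the neighbor $k$ is excited at time $r$ and the arc $k\to i$ is open. These events are independent for different $k$.

For recent $r$, both $B_r(k)$ and the true signal on $k\to i$ imply the corresponding alarm. They coincide unless there is another alarm at $i$, because the two processes agree away from $i$ until $i$ transmits. Hence the events $B_r(k)$ also have the probabilities (17) and (18).

*Two signals.* A loss on $e$ requires the alarm along $e$ at time $t$ and a second recent alarm at $i$ from elsewhere. At a cost of $o_P(v^2)$, we may assume the following:

- These are the only alarms at $i$.
- There is exactly one alarm at $j$ from its own branch.
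- None of these three alarms is a stimulus.

If the second alarm comes from an inhibitory node $h$, a loss occurs exactly on $B_t(j)\cap B_t(h)$. Otherwise a loss requires $B_t(j)\cap B_{t-q}(k)$ for an excitatory $k\ne j$ and a lag $0\le q\le n-1$. Given this event, there are four cases.

- **$q=0$.** The two signals compete at $i$. The one on $e$ is lost with probability $1/2$.
- **$q=1$.** Node $i$ is excited at time $t$ and has not yet affected $j$. The signal on $e$ is lost with probability $1$.
- **$q=2$.** With probability $S$, node $i$ transmits to $j$ at time $t-1$. It then becomes the parent of $j$ with probability $1/2$, in which case $e$ carries no signal. In all other cases $e$ carries a lost signal. The probability is $1-S/2$.
- **$3\le q\le n-1$.** With probability $S$, node $i$ excites $j$ at time $t-q+2$, and $j$ cannot be excited at time $t$. Otherwise the branch of $j$ is undisturbed and its signal is lost. The probability is $1-S$.

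These probabilities sum to $J=n-\frac12-S(n-\frac52)$. Since $\sum_{k\ne j}W(k\to i)=\kappa\bar W(e)$ in the limit,

$$v^{-2}\,\mathbb E_sD_t(e)=W(e)\big[J\kappa\bar W(e)+S^2H_i\big]+o_P(1). \tag{19}$$

*Averaging.* Multiply (19) by $\bar W$, and pass to a subsequential local limit of the cut network. By Lemma 4, the exceptional arcs contribute $O(v)$ to $\ell_t/v^2$. On the other arcs the left side is at most $C\bar WGQ$, and the main term obeys this bound everywhere. The bound is integrable, and its law does not depend on $(\lambda,\eta)$ or the cut. Dominated convergence gives

$$\ell_t/v^2=J\kappa\,\mathbb EW^2+S^2\,\mathbb E[W\bar WH_i]+o(1).$$

The branching recursion gives $\mathbb EW^2=\mathbb EW^2/\kappa+c^2\mu_3/\kappa^2$, so $\mathbb EW^2=c^2\mu_3/[\kappa(\kappa-1)]$. By (3), $\mathbb E[W\bar WH_i]=\kappa c^2\delta$. Finally, at $S=1/\kappa$,

$$\frac{J\kappa}{\kappa-1}=n-\frac12+\frac2{\kappa-1}.$$

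Substitution proves the lemma. ∎

*Proof of Theorem 1.* Put $a=c^2b/\kappa$. This is bounded above and away from zero, uniformly over cuts. Fix $\epsilon>0$ and define

$$\phi_\pm(v)=\lambda v-(1+\epsilon)^{\mp1}av^2+(1+\epsilon)^{\pm1}\eta/\kappa .$$

For $(\lambda,\eta)$ close to $(1,0)$, Eq. (8) and Lemmas 5 and 6 give

$$\phi_-(v_t)\le v_{t+1}\le\phi_+(v_t)\qquad(t\in\mathbb Z).$$

Both maps are increasing on $[0,v^+]$, by Lemma 3. Taking suprema and infima gives $v^+\le\phi_+(v^+)$ and $v^-\ge\phi_-(v^-)$.

Since $\kappa/c=\mu_2$, the positive fixed point of $\phi_\pm$ is $(1+\epsilon)^{\pm1}F_*/c$. Every $v_t$ therefore lies between these two values. As $x_0\sim cv_0$ and $\epsilon$ is arbitrary, the theorem follows. The uncut value of $\delta$ was found in Section III. ∎

The new term has a simple interpretation. A node that fires sends waves outwards, and these can destroy an incoming wave due $q\ge n$ steps later. To do so a wave must cross $\lceil(q-n+1)/2\rceil$ links. Summing over $q$ lengthens the effective refractory period by $2S/(1-S)=2/(\kappa-1)$.

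For $K=10$ and $n=5$, as in [3], the denominator in (1) changes from $4.75$ to about $5.04$ when $f_e=0.8$, and from $5.5$ to $6$ when $f_e=0.5$. The correction diverges as $\kappa$ decreases to $1$.

## VI. Scale-Free Networks

For $3<\tau\le4$ the third moment is infinite. The saturation of hubs, measured by the left side of (11), now determines the exponents.

*Proof of Theorem 2.* The size-biased weight satisfies $\mathbb P(w^*>z)\asymp z^{2-\tau}$. By Jensen's inequality, for small $v$,

$$\mathbb E(vW-1)_+\ge\mathbb E(vcw^*/\kappa-1)_+\ge v^{\tau-2}/C .$$

Use (11) with $L=\lceil A\ln(1/v^+)\rceil$ and $A$ large. If $(\lambda-1)L\le1$, we obtain

$$(v^+)^{\tau-2}\le C\ln(1/v^+)\,\big[\eta+(\lambda-1)_+v^+\big]. \tag{20}$$

If $(\lambda-1)L>1$, then (20) holds trivially. For $\lambda<1$, Eq. (8) also gives $v^+\le\eta/(1-\lambda)$.

The root $F_*$ satisfies

$$F_*\asymp\begin{cases}\max\{\eta^{1/(\tau-2)},\ (\lambda-1)^{1/(\tau-3)}\},&\lambda\ge1,\\ \min\{\eta^{1/(\tau-2)},\ \eta/(1-\lambda)\},&\lambda<1.\end{cases}$$

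Hence $v^+\le F_*^{1-o(1)}$.

Section IV applies with every $\gamma<\tau-3$, so (14) holds for every $0<\gamma'<\tau-3$. It bounds $v^-$ below by a constant times the same expressions, with $\tau-3$ replaced by $\gamma'$ and $\tau-2$ by $1+\gamma'$. Hence $v^-\ge F_*^{1+o(1)}$. Since $x_0\sim cv_0$, the theorem follows. ∎

Thus $F=\eta^{1/(\tau-2)+o(1)}$ at $\lambda=1$. As $\lambda$ decreases to $1$, the activity that remains when $\eta\to0$ is $(\lambda-1)^{1/(\tau-3)+o(1)}$. These are the exponents of heterogeneous mean-field theory [16], whose predictions fail for the contact process [7].

The largest eigenvalue of the weighted adjacency matrix of the E-layer is at least $S$ times the square root of its largest degree, so it diverges with $N$. For $n\ge3$ on these networks it therefore cannot locate the transition. The condition $\kappa S=1$ agrees with the non-backtracking criterion of [4,5].

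## VII. Enhancing the Dynamic Range

Let $F(\eta)$ be the upper limit, as $N\to\infty$, of the expected long-time response, and let $F_0=\limsup_{\eta\to0}F(\eta)$. Lower limits lead to the same formulas. For a detection threshold $\varphi>0$ define

$$\eta_{\rm low}=\inf\{\eta:F(\eta)\ge F_0+\varphi\},\qquad \Delta=-10\log_{10}\eta_{\rm low}.$$

As in the analytic parts of [2,3], the upper end of the stimulus range is set to one.

**Corollary.** *Under the assumptions of Theorem 1, consider cuts for which $\delta$ converges in probability to a constant. Fix $z\in\mathbb R$ and put $\lambda=1+z\varphi$. As $\varphi\to0$,*

$$\Delta=-10\log_{10}\big[(b+\mu_2|z|)\varphi^2\big]+o(1). \tag{21}$$

*Under the assumptions of Theorem 2, at $\lambda=1$ and for any cuts,*

$$\Delta=(\tau-2+o(1))\,10\log_{10}(1/\varphi).$$

*Proof.* Theorem 1 gives $F_0=(\mu_2z_+/b+o(1))\varphi$. The root of (4) increases with $\eta$. It equals $(1+\mu_2z_+/b)\varphi$ at $\eta=(b+\mu_2|z|)\varphi^2$. The relative error in Theorem 1 tends to zero uniformly for $\eta=O(\varphi^2)$, which proves (21). The second statement follows in the same way from $F=\eta^{1/(\tau-2)+o(1)}$. ∎

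Within this critical window, the limiting dynamic range (21) has a cusp maximum at $z=0$. A cut affects it only through $\delta$. The largest gain at criticality, obtained by removing all links between the layers, is

$$10\log_{10}\Big(1+\frac{f_i/f_e}{n-\frac12+\frac2{\kappa-1}}\Big).$$

It depends on the degree distribution only through $\kappa$.

The factor (3) has the structure proposed by Pei *et al.*: it sums over two-step paths $k\to h\to i$ through the inhibitory layer. There are three differences. The centralities are non-backtracking. Paths with $k=i$ do not count, because $i$ is refractory when the inhibition returns. Finally, the target $i$ is weighted by the flux $\sum_jW(j\to i)W(i\to j)$ passing through it, so inhibiting a dead end of the E-layer costs nothing at this order.

## VIII. Conclusions and Discussions

For $n\ge3$ and a uniform link strength, we have determined the response of sparse ER and Chung–Lu excitatory-inhibitory networks near $\kappa S=1$, for every $\kappa>1$. With a finite third moment, the square-root law holds and its amplitude is given by (4). For $3<\tau<4$ the Stevens exponent is instead $1/(\tau-2)$. In neither case does cutting links between the layers change the exponent or move the transition.

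The results are asymptotic near the critical point, and $\epsilon_0$ is not explicit. They do not give the dynamic range between the conventional 10% and 90% response levels. They also exclude $n=2$, where a signal can return to its parent, and $\tau\le3$, where $\kappa$ is infinite. In particular, they do not cover the two-state Barabási–Albert simulations of [3]. These cases, and links of unequal strength, are natural subjects for further study.
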